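# A Checkerboard Proof of the Anchor Box Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchor box is an axis-aligned region around an input on which a local explanation agrees with a predictive model. Havasi, Parbhoo and Doshi-Velez (2024) showed that approximating the largest such box in $D$ dimensions takes exponentially many model evaluations. We give a simpler proof of their theorem. We place a cube in every other orthant around the input, as on a checkerboard, and enlarge one of the cubes. A faithful box stays within one orthant, and an evaluation inspects only one orthant. These two facts prove the theorem for every dimension and every approximation ratio, and they raise the number of hard instances from $\binom{D}{\lfloor D/2\rfloor}$ to $2^{D-1}$.

## 1 Introduction

Local surrogate models describe a complex predictor near one input (Ribeiro et al., 2016). To reuse such a description, one needs to know how far from that input it remains accurate. Havasi et al. (2024) answer with a box, which gives an admissible interval for each feature.

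Their main theorem limits how well a large box can be found from model evaluations alone. It provides a reference instance and $\binom{D}{\lfloor D/2\rfloor}$ alternatives. Each alternative admits a box that is larger by a prescribed factor, yet one evaluation separates at most one alternative from the reference. The proof uses overlapping boxes indexed by the middle layer of the Boolean lattice. It must therefore analyse where the boxes overlap and identify the largest box in their union.

In this work, we remove the overlaps. Our instances are built from cubes, no two of which share a facet. The count of evaluations is then immediate from the definition, and the largest box is the largest cube. The proof takes a few lines and relies on no earlier result.

## 2 Related Works

**Regions for local explanations.** Ribeiro et al. (2018) introduced anchors as rules under which a prediction is stable. Havasi et al. (2024) study maximum-volume anchor boxes for continuous features, and theirs is the only earlier proof of the theorem that we know. We keep their setting and their plan of comparing one reference with many alternatives. Our contribution is the family of instances.

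**Certifying and auditing explanations.** Dhurandhar et al. (2024) give probabilistic certificates for cubes centred at an input. Bhattacharjee and von Luxburg (2024) bound the number of random samples needed to audit an explainer. Both problems differ from ours, in which the box may be off-centre and the algorithm chooses its own evaluation points.

**Lower bounds for membership queries.** Arranging for each query to eliminate at most one candidate is a classical method (Angluin, 1988). Hiding a separate piece of a set in each orthant is also familiar. For example, Goyal and Rademacher (2009) attach peaks to the facets of a cross-polytope to show that convex bodies are hard to learn.

**Parity.** The parity function is constant on no Boolean subcube with more than one point. This is the textbook reason that its disjunctive normal form needs $2^{D-1}$ terms (see Wegener, 1987). We apply the same observation to orthants, where it prevents neighbouring cubes from combining into a larger box.

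## 3 Anchor Boxes on a Checkerboard

**Notation and Setting.** A box is a set $\mathbb A=\prod_{d=1}^D[l_d,u_d]$ with $l_d<u_d$ for all $d$, and $|\mathbb A|$ is its volume. A *faithfulness function* is a measurable map $e:\mathbb R^D\to\{0,1\}$. For a model $f$, a surrogate $g$ and a tolerance $\epsilon>0$, it records whether $|f(x)-g(x)|<\epsilon$. Every $e$ arises in this way, from $g=0$ and $f=\epsilon(1-e)$. The *purity* of a box is the fraction of its volume on which $e=1$. An *orthant* is one of the $2^D$ open sets obtained by prescribing a strict sign for every coordinate.

### 3.1 The Lower Bound: One Evaluation per Orthant

**Definition 3.1. Maximum Anchor Box** (Havasi et al., 2024). Among the boxes that contain $x^*$ and have purity at least $\rho$ for $e$, we write $\mathbb A_{\max}(x^*,e,\rho)$ for one of greatest volume.

**Theorem 3.2.** *Let $D\ge1$, $x^*\in\mathbb R^D$, $0<r<1$ and $1\le K\le 2^{D-1}$. There are faithfulness functions $e_0,e_1,\dots,e_K$ such that*

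$$
\frac{|\mathbb A_{\max}(x^*,e_0,1)|}{|\mathbb A_{\max}(x^*,e_k,1)|}=r\qquad\text{for } k=1,\dots,K, \tag{1}
$$

*and, for any $L$ points $x^{(1)},\dots,x^{(L)}\in\mathbb R^D$,*

$$
\bigl|\{k\in\{1,\dots,K\}: e_k(x^{(i)})=e_0(x^{(i)})\text{ for all }i\}\bigr|\ \ge\ K-L. \tag{2}
$$

The proof is in Appendix A.

Theorem 3.2 of Havasi et al. is the case $K=\binom{D}{\lfloor D/2\rfloor}$. This value is allowed because the subsets of $\{1,\dots,D\}$ of a given size all lie in one parity class, which has $2^{D-1}$ members.

Their statement is worded as a conditional, but what they prove and use is the existence statement above. Property (1) alone cannot imply (2): one could make every $e_k$ disagree with $e_0$ at a single common point without changing any purity.

The theorem has the following consequence for algorithms. Say that a run on $e$ *succeeds* if it returns a box that contains $x^*$, has purity $1$, and has volume greater than $r\,|\mathbb A_{\max}(x^*,e,1)|$.

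**Corollary 3.3.** *Let $K=2^{D-1}$, and draw $e$ uniformly from the functions $e_1,\dots,e_K$ constructed in Appendix A. Any algorithm that accesses $e$ through evaluations, even an adaptive and randomised one, succeeds within $L$ evaluations with probability at most $(L+1)/K$. An algorithm that always succeeds makes at least $(K-1)/2$ evaluations in expectation.*

### 3.2 The Construction

**Overview.** Move $x^*$ to the origin, and colour each orthant by the sign of $x_1\cdots x_D$. The reference $e_0$ is faithful on a cube of volume $r$ at the corner of each orthant with positive sign. The alternative $e_k$ enlarges the $k$-th cube to volume $1$. In the plane, the reference consists of two squares in opposite quadrants, and each alternative enlarges one of them.

**Why is every other orthant left empty?** Crossing a coordinate hyperplane reverses the sign of the product. A box that extends to both sides of such a hyperplane therefore enters an empty orthant and is not pure. Only boxes within a single orthant remain to be considered.

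## 4 Results and Discussion

We compare our argument with the earlier one, which is itself elementary. Put $m=\lfloor D/2\rfloor$. The reference function of Havasi et al. accepts the points of $[0,1]^D$ with fewer than $m$ coordinates of size at least $r$. For each $m$-element set $S$ of features, an alternative adds the box with side $1$ on $S$ and side $r$ elsewhere.

**No analysis of overlaps is needed.** Those added boxes all intersect. To obtain (2), one must show that a point of disagreement has exactly $m$ large coordinates and that these determine $S$. In our construction, the alternatives are defined by changes on disjoint sets.

**No optimisation over shapes is needed.** The earlier reference set is a union of $\binom{D}{m-1}$ overlapping boxes. To obtain (1), one must determine how many sides of a pure box can be long, both before and after a box is added. Havasi et al. state the resulting optima with formulas written for even $D$. In our construction, every pure box lies in a single cube, whose volume is $r$ or $1$ by definition. The same argument covers all $D\ge1$.

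**The bound improves.** By Stirling's formula, $2^{D-1}$ exceeds $\binom{D}{\lfloor D/2\rfloor}$ by a factor asymptotic to $\sqrt{\pi D/8}$.

**Orthants also handle lower purity.** Havasi et al. remark without proof that the difficulty persists for $\rho<1$. Appendix B proves (1) and (2) at every purity threshold. That extension is not used in the main proof.

## 5 Conclusions

We proved the anchor box lower bound by enlarging one cube of a checkerboard. Disjointness of the orthants gives the count of evaluations, and the alternating signs give the exact ratio of volumes. The exponential cost is already present in deciding which orthant contains the largest box.

## A Theoretical results

**Theorem 3.2.** *For $D\ge1$, $x^*\in\mathbb R^D$, $0<r<1$ and $1\le K\le2^{D-1}$, there are faithfulness functions $e_0,\dots,e_K$ satisfying (1) and (2).*

*Proof.* Translate so that $x^*=0$. Choose distinct orthants $O_1,\dots,O_K$ among the $2^{D-1}$ on which $x_1\cdots x_D>0$, and set

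$$
e_0(x)=\begin{cases}1&\text{if } x_1\cdots x_D\ge0 \text{ and } \|x\|_\infty\le r^{1/D},\\ 0&\text{otherwise,}\end{cases}
$$

$$
e_k(x)=\begin{cases}1&\text{if } x\in O_k \text{ and } \|x\|_\infty\le1,\\ e_0(x)&\text{otherwise.}\end{cases}
$$

The function $e_k$ differs from $e_0$ only in $O_k$, and $L$ points meet at most $L$ orthants. This proves (2).

If a box has $l_d<0<u_d$ for some $d$, then $x_1\cdots x_D$ takes both signs in its interior. It is thus negative on a part of positive volume, where all our functions vanish. So a box of purity $1$ has its interior in a single orthant.

Within an orthant, the faithful set is either empty or a cube with a corner at $0$. This cube has volume $1$ for $e_k$ in $O_k$, and volume $r$ in every other case. The closure of a largest cube is therefore a maximum anchor box. Its volume is $r$ for $e_0$ and $1$ for $e_k$, which proves (1). ∎

*Proof of Corollary 3.3.* Fix the algorithm's random choices. Run it on $e_0$ until it stops or requests evaluation number $L+1$. By (2), all but at most $L$ of the $e_k$ give the same answers, and so produce the same run up to that moment.

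This common run succeeds within $L$ evaluations for at most one $k$, because a pure box for $e_k$ of volume greater than $r$ has its interior in $O_k$. Hence at most $L+1$ values of $k$ give success within $L$ evaluations. Averaging over the random choices proves the first claim.

If the algorithm always succeeds, its number $N$ of evaluations satisfies

$$
\mathbb E[N]=\sum_{L\ge0}\mathbb P(N>L)\ \ge\ \sum_{L=0}^{K-1}\Bigl(1-\frac{L+1}{K}\Bigr)=\frac{K-1}{2}.\qquad ∎
$$

## B Other purity thresholds

When $\rho<1$, an admissible box may cross between orthants. We then obtain the exact ratio by continuity.

**Proposition B.1.** *For every $0<\rho\le1$, Theorem 3.2 holds with purity threshold $\rho$ in (1) and with any $1\le K\le2^D$.*

*Proof.* Take $x^*=0$ and $Q=[-1,1]^D$, and let $O_1,\dots,O_K$ be any distinct orthants. For $t\ge1$, put

$$
F_k(t)=Q\cup(O_k\cap tQ).
$$

Let $v(t)$ be the volume of a maximum anchor box at threshold $\rho$ for the indicator of $F_k(t)$. By reflection symmetry, it does not depend on $k$.

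This maximum is attained. A box with a side of length $s$ has purity at most $2t/s$, so all admissible boxes lie in $(2t/\rho)Q$. The conditions $l\le0\le u$ and $|\mathbb A\cap F_k(t)|\ge\rho|\mathbb A|$ are closed in $(l,u)$. Compactness gives a maximiser, and it has positive volume because $Q$ is admissible.

For $\lambda\ge1$ we have $F_k(t)\subseteq F_k(\lambda t)\subseteq\lambda F_k(t)$, and hence

$$
v(t)\le v(\lambda t)\le\lambda^Dv(t).
$$

So $v$ is continuous. Also $v(t)\ge t^D$, since the closure of $O_k\cap tQ$ is admissible. The intermediate value theorem gives a $t$ with $v(t)=v(1)/r$.

Let $e_0$ be the indicator of $Q=F_k(1)$, and let $e_k$ be the indicator of $F_k(t)$. Then (1) holds at threshold $\rho$ by the choice of $t$. Property (2) holds because $e_k$ differs from $e_0$ only in $O_k$. ∎
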